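\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Kr}{Kr}

\title{The Price of Unknown Input Geometry in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input warping lets Bayesian optimization model the objective as a Mat\'ern function of unknown transformed coordinates. A recent guarantee for learning the transformation covers a library of $N$ warps and pays a factor $\sqrt N$. We determine the true cost, library by library. For smoothness $\nu>0$ in dimension $D$, and for every uniformly smooth library $W$, finite or infinite, the minimax cumulative regret is asymptotically of order
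\[
S(W)^{\frac{\nu}{2\nu+D}}\,T^{\frac{\nu+D}{2\nu+D}},
\qquad
S(W)=\int\sup_{w\in W}|\det\nabla w(x)|\,dx .
\]
Here $S(W)$ is the Shtarkov integral of universal coding, applied to the Jacobians. The upper and lower bounds match up to constants that do not depend on the library, with no logarithmic factors. More generally, a Kraft-type inequality characterizes which combinations of per-warp regret guarantees are achievable. For finite libraries of warps that need not even be continuous, a fractional covering number gives a finite-time characterization. Consequently, the continuous Beta-CDF family with shape parameters in $[1,A]$ counts as only $\sqrt A$ warps per coordinate. Volume-preserving libraries are free, although every single RKHS ball that contains their objectives can be harder by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The efficiency of Bayesian optimization (BO) depends on its notion of which inputs are close. A stationary kernel in the user's coordinates is often a poor guess. A standard remedy composes the kernel with an input warp that is estimated during the run \citep{snoek2014}. An optimizer that knew the right warp would face an ordinary Mat\'ern bandit, with regret of order $T^{(\nu+D)/(2\nu+D)}$. An optimizer that only knows a library $W$ of candidates must expect to pay more. This paper determines how much more.

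\citet{ketabati2026} recently proved a regret bound for learned warps. Their method, FLIWBO, runs GP-UCB with a warp selected from $N$ candidates, and its bound carries a factor $\sqrt N$. That factor diverges as a grid of warps is refined, even though the set of possible objectives barely changes. The bound also involves the \emph{largest} norm of the objective across the library, so it does not reward the presence of a good warp. The authors observe that warping can hurt when the raw coordinates are already adequate, and they name continuous libraries as a direction for further work.

All of these issues are governed by one quantity. If $w$ maps the domain diffeomorphically onto the unit cube, its Jacobian $J_w=|\det\nabla w|$ is a probability density, which says where the warp places resolution. A library is thus a statistical model. The integral $S(W)=\int\sup_wJ_w$ is the one whose logarithm \citet{shtarkov1987} identified as the minimax redundancy of coding with that model. We prove that $S(W)$ is the effective number of warps in the library. Our contributions are as follows.

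\textbf{Method.}
We introduce Shared-Probe Search (SPS). It draws cheap sequential probes from one measure that serves all warps at once. A probe only tests whether the objective departs from a nearby reference value. Local models are fitted only where a departure is found, and this work is of lower order.

\textbf{Theory.}
We prove that an unknown warp costs the factor $S(W)^{\nu/(2\nu+D)}$, with matching bounds for every uniformly smooth library (Theorem~\ref{thm:shtarkov}). Only the norm of the objective under the \emph{best} warp enters the leading term. We then characterize all achievable trade-offs between warps (Theorem~\ref{thm:kraft}), and treat finite libraries without any smoothness (Theorem~\ref{thm:finite}).

\textbf{Consequences.}
The worst library of $N$ warps costs $N^{\nu/(2\nu+D)}$. Libraries used in practice cost far less: logarithmic rescalings with dynamic range up to $A$ count as $\log\log A$ warps per coordinate. We find the sharp cost of protecting performance on unwarped objectives. We also show that no guarantee over a single RKHS ball can recover our bound.

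\section{Related Work}
\label{sec:related-work}

We know of no earlier matching bounds on how regret depends on a library of warps.

\paragraph{Known geometry.}
GP-UCB was analyzed by \citet{srinivas2010}. The Mat\'ern lower bound is due to \citet{scarlett2017}, and our lower bounds build on their bump construction. It is attained up to logarithms \citep{salgia2021,li2022}, also by local polynomial methods \citep{liu2021}. \citet{ma2026} close the logarithmic gap for $\nu<2$ and leave a factor $\sqrt{\log T}$ for $\nu\ge2$. Any such factor would hide the price of a fixed library, so we need, and prove, an upper bound without it for every $\nu$.

\paragraph{Unknown kernels and model selection.}
\citet{berkenkamp2019} and \citet{ziomek2024} adapt to unknown stationary hyperparameters, and \citet{wang2026} studies their maximum likelihood estimation in the Bayesian setting. General model-selection methods pay a power of the number of candidates \citep{agarwal2017,cutkosky2021}. \citet{kassraie2023} obtain logarithmic dependence for linear bandits under an exploration condition. None of these results measures how much the candidate geometries overlap. Regret trade-offs are known between arms \citep{lattimore2015} and between smoothness levels \citep{locatelli2018,hadiji2019,liu2023}. Our Kraft inequality uses their idea of charging exploration to the most favored instance, and our decreasing number of random probes resembles the schedule of \citet{hadiji2019}.

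\paragraph{Fractional covers.}
\citet{chen2024} and \citet{hanneke2025} characterize bandit learnability by the least mass that covers every near-optimal set. We instead cover warped cubes, which can be polynomially larger than near-optimal sets when $\nu>2$. Showing that this smaller mass suffices is the main step of our proof. The policy also uses barycentric spanners \citep{awerbuch2008} and early abandonment of sequential tests, as in the search for a biased coin \citep{chandrasekaran2014}.

\section{SPS Method \& Minimax Regret}
\label{sec:main-result}

Fix $D\ge1$ and $\nu>0$, and put $s=\nu+D/2$, $m=\lceil s\rceil$ and $\cX=[0,1]^D$. The base kernel $k_0$ is a Mat\'ern-$\nu$ kernel on $\R^D$ with $k_0(z,z)=1$. Its reproducing kernel Hilbert space (RKHS) $\cH$ is the Sobolev space $H^s(\R^D)$ with an equivalent norm \citep{kanagawa2018}. Constants $c,C,C_0,C_1,\dots$ depend only on $k_0$ and $D$. Further dependence is shown by subscripts, as in $C_B$. Cubes are axis-parallel and, unless stated otherwise, closed. On $\R^D$, $\|\cdot\|$ is the maximum norm.

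In round $t$ a policy queries a point $x_t$ of a measurable space $X$ and observes $y_t=f(x_t)+\xi_t$. Policies may be randomized and know the horizon $T$. With $f^\star=\sup f$, define
\[
R_T(f)=\E\sum_{t=1}^T\bigl(f^\star-f(x_t)\bigr),
\qquad
R_T^\star(\cF)=\inf_{\text{policies}}\ \sup_{f\in\cF}R_T(f).
\]
The noise is independent standard Gaussian. The upper bounds hold for any conditionally $1$-sub-Gaussian noise.

\subsection{Warps, charts and libraries}

A \emph{warp} is a measurable map $w:X\to\R^D$, and a \emph{library} is a nonempty set $W$ of warps. For $B>0$ let
\[
\cF(w,B)=\{g\circ w:\|g\|_\cH\le B\},
\qquad
\cF(W,B)=\bigcup_{w\in W}\cF(w,B).
\]
Thus $\cF(w,B)$ is the ball of radius $B$ for the kernel $k_0(w(x),w(x'))$. We measure regret against the known-geometry rate $\rho_T$, where
\[
\kappa=\frac{\nu}{2\nu+D},
\qquad
\rho_T=B^{\frac{D}{2\nu+D}}\,T^{1-\kappa}.
\]
Lower-order terms involve the exponents
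\[
\gamma=\min\Bigl\{\nu,\frac{D}{4\nu+2D+1}\Bigr\}<\frac12,
\qquad
\kappa'=\frac{\nu}{2\nu+D-\gamma}>\kappa .
\]

When $X\subset\R^D$ is a cube, a warp is \emph{smooth} if it is the restriction of a $C^m$ diffeomorphism between open sets. A library of smooth warps is \emph{uniformly smooth} if the $C^m$ norms of its members and the Lipschitz constants of their inverses are bounded. This is automatic for finite libraries. It also holds for the Beta-CDF warps of \citet{snoek2014} with parameters in a compact set, on the truncated cube used by \citet{ketabati2026}.

A \emph{chart} is a measurable map $v$ from $X$ onto $\cX$ with a measurable right inverse. Querying $z\in\cX$ in a chart means querying its image under that right inverse.

\begin{definition}[Regularity]
\label{def:regular}
The pair $(w,B)$ is \emph{$K$-regular} in the chart $v$ if $B\le K$ and $w=\phi\circ v$ for a continuous $\phi:\cX\to\R^D$ such that
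\begin{enumerate}
\item[(i)] $\|z-z'\|\le KB^{1/\nu}\|\phi(z)-\phi(z')\|$ for all $z,z'\in\cX$;
\item[(ii)] $\|g\circ\phi\|_{H^s(\cX)}\le K$ whenever $\|g\|_\cH\le B$.
\end{enumerate}
\end{definition}

We use two cases. Any chart is regular in itself, with $K=C\max\{B,B^{-1/\nu}\}$. All members of a uniformly smooth library are regular in the single affine chart of $X$, with one finite $K$. In the second case (ii) is the usual Sobolev composition bound, which also underlies the transfer theorem of \citet{ketabati2026}. It follows from the chain rule and a change of variables for integer $s$, and by interpolation otherwise. The value of $K$ can be enormous, so it must be kept out of the leading term.

\begin{definition}[Resolution]
\label{def:resolve}
A finite measure $\mu$ on $X$, of total mass $|\mu|$, \emph{resolves $(w,B)$ to accuracy $\eps_*$} if $\mu(w^{-1}Q)\ge1/\eps_*$ for every cube $Q\subseteq w(X)$ of side $(\eps_*/B)^{1/\nu}$.
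\end{definition}

A cube of this size can hide a peak of height of order $\eps_*$, and checking it costs regret of order $1/\eps_*$. So $\mu$ is an allocation of exploration regret over the domain.

\subsection{Most boxes are flat}
All proofs are in the appendices. Write $|u|_{s,Q}$ for the top-order seminorm of $H^s(Q)$. Its square is superadditive over cubes with disjoint interiors. By the Bramble--Hilbert lemma \citep[including fractional orders,][]{dupont1980}, Sobolev embedding and scaling, on every cube $Q$ of side $\ell$ there is a polynomial $P$ of degree less than $m$ with
\begin{equation}
\sup_Q|u-P|\le C_0\,\ell^{\nu}\,|u|_{s,Q}.
\label{eq:BH}
\end{equation}
We take $C_0\ge1$. Let $p$ be the dimension of this polynomial space, and put $\eta=1/(1000p)$.

Given an accuracy $\eps>0$ and a threshold $\lambda\in\R$, we compare function values in the metric
\[
d(y,y')=\Bigl|\int_y^{y'}\frac{dt}{\omega(t)}\Bigr|,
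\qquad
\omega(y)=\eps+|y-\lambda| .
\]
The threshold will be close to $f^\star$, so $d$ measures relative changes in the optimality gap.

For $\eps\le1$, put $h=\eps^{1/\nu}$ and let $r$ be the smallest integer power of two with $r\ge h^{1-\gamma}$. A \emph{box} is a dyadic cube $Q\subset\cX$ of side $r$ that does not touch $\partial\cX$. Let $z_Q$ be its center and $Q^+\subseteq\cX$ the concentric cube of side $3r$. The box is \emph{flat} for $u$ if $d(u(z),u(z_Q))\le\eta$ for all $z\in Q^+$.

\begin{lemma}[Flatness]
\label{lem:flat}
If $\|u\|_{H^s(\cX)}\le K$ with $K\ge1$, then for every $\lambda\in\R$ and $\eps\in(0,1]$, the boxes that are not flat have total volume at most $C_2K^2h^\gamma$.
\end{lemma}

\subsection{The SPS policy and the shape obstacle}

Different warps have cubes of different shapes, and this defeats the obvious strategies. Exploring separately for each warp pays for the size of the library. Using one common kernel can cost just as much (Proposition~\ref{prop:kernel}). Treating random draws from $\mu$ as unrelated arms ignores shape, but it wastes smoothness: a quadratic peak is $\eps$-optimal only on a set of side $\sqrt\eps$, which is much smaller than $\eps^{1/\nu}$ when $\nu>2$.

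SPS uses its random draws to look for \emph{departures} from a reference value, in either direction. If a box with a poor center contains the maximizer, the objective departs from the central value on a constant fraction of a whole warped cube. A draw from $\mu$ can hit that set without knowing its shape. By Lemma~\ref{lem:flat} departures are rare, so each one can be followed by an exhaustive local search.

The policy is given charts $v_1,\dots,v_N$, a measure $\mu$ and a bound $K$. It works in levels, and $\eps$ and $\lambda$ are fixed within a level. Each chart has its own copy of the boxes. It also has \emph{cells}, the dyadic cubes of the largest side $\ell_0$ with $C_0K\ell_0^\nu\le\eta\eps$.

A box $Q$ of chart $v_i$ \emph{watches} $x$ if $v_i(x)\in Q^+$. Each box $b$ receives a reference value $\hat y_b$ and may later be flagged. It is \emph{open} while it is unflagged and its chart has at most $M=C_2K^2h^\gamma r^{-D}$ flagged boxes. Let $\Lambda=\log(2T^3)$. There are three subroutines.

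\paragraph{\textsc{Measure}$(x)$.}
Query $x$ repeatedly, and let $\bar y_n$ be the mean of the first $n$ observations of this call. Stop when $\sqrt{2\Lambda/n}\le\eta\,\omega(\bar y_n)/2$. Return $\bar y_n$, and record $\bar y_n-\sqrt{2\Lambda/n}$ as a lower bound for $f(x)$.

\paragraph{\textsc{Probe}$(x)$.}
With probability $1/\Lambda$ the probe is \emph{audited} and simply runs \textsc{Measure}$(x)$. Otherwise it runs \textsc{Measure}$(x)$ but is \emph{abandoned}, returning nothing, as soon as
\begin{equation}
n\ge(\eta\,\omega(\bar y_n))^{-2}
\quad\text{and}\quad
d(\bar y_n,\hat y_b)\le5\eta\ \text{ for every open box $b$ that watches $x$}.
\label{eq:abandon}
\end{equation}

\paragraph{\textsc{Search}$(Z)$, for a cell $Z$.}
Start with $A=Z$ and $\delta=2K$. While $\delta>\eps/4$, do the following. Choose at most $p$ interpolation nodes in $A$ for the restrictions to $A$ of polynomials of degree less than $m$, so as to maximize the absolute interpolation determinant. By Cramer's rule, their Lagrange functions are bounded by $1$ on $A$. \textsc{Measure} the nodes and let $\hat P$ interpolate the results. Replace $A$ by $\{z\in A:\hat P(z)\ge\max_A\hat P-\delta/4\}$, and halve $\delta$. After the loop, \textsc{Measure} one point of $A$.

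\begin{algorithm}[t]
\caption{Shared-Probe Search (halted after $T$ queries)}
\label{alg:sps}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, charts $v_1,\dots,v_N$, nonzero finite measure $\mu$, bound $K$
\STATE $\lambda\gets-K$;\quad $\hat x\gets$ any point;\quad $\eps_{\min}\gets(N/T)^{\kappa'}$
\FOR{$\eps=2K,K,K/2,\dots$ while $\eps\ge\eps_{\min}$, with $h=\eps^{1/\nu}$}
  \IF{$h^\gamma>1/K$ (a \emph{coarse} level; the other levels are \emph{fine})}
    \STATE \textsc{Search} every cell of every chart
  \ELSE
    \STATE $\hat y_b\gets\textsc{Measure}(\text{center of }b)$ for every box $b$ of every chart
    \FOR{$j=1,\dots,\lceil\eps|\mu|\rceil$}
      \STATE Draw $x\sim\mu/|\mu|$ and run \textsc{Probe}$(x)$
      \STATE If it returns $\hat y$, flag every open box $b$ that watches $x$ and has $d(\hat y,\hat y_b)>3\eta$
    \ENDFOR
    \STATE In every chart, \textsc{Search} the cells that lie in no box
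    \STATE In every chart with at most $M$ flags, \textsc{Search} the cells of the flagged boxes
  \ENDIF
  \STATE If the best recorded lower bound exceeds $\lambda$, set $\lambda$ to it and $\hat x$ to its point
\ENDFOR
\STATE Query $\hat x$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}[SPS oracle inequality]
\label{thm:oracle}
Let $N\le T$ and $2\le K\le T$. Suppose that $(w,B)$ is $K$-regular in one of the charts and that $\mu$ resolves it to accuracy $\eps_*$. Then for every $f\in\cF(w,B)$, Algorithm~\ref{alg:sps} satisfies
\begin{equation}
R_T(f)\le C\bigl(|\mu|+T\eps_*\bigr)+CK^{4+D/\nu}N^{\kappa'}T^{1-\kappa'}\log^2T .
\label{eq:oracle}
\end{equation}
\end{theorem}

The policy does not know $w$, $B$ or $\eps_*$, and neither $N$ nor $K$ appears in the first term.

\subsection{Minimax regret of a library}

For a library of smooth warps, let $J_w=|\det\nabla w|$ and $S(W)=\int_X\sup_{w\in W}J_w(x)\,dx$.

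\begin{theorem}[The price of unknown geometry]
\label{thm:shtarkov}
For every uniformly smooth library $W$ and every $B>0$,
\[
c\,S(W)^{\kappa}
\le\liminf_{T\to\infty}\frac{R_T^\star(\cF(W,B))}{\rho_T}
\le\limsup_{T\to\infty}\frac{R_T^\star(\cF(W,B))}{\rho_T}
\le C\,S(W)^{\kappa},
\]
where $c,C>0$ do not depend on $W$ or $B$. More precisely, SPS with probe density proportional to $\sup_wJ_w$ has regret at most $CS(W)^\kappa\rho_T+C_{W,B}T^{1-\kappa'}\log^2T$ on $\cF(W,B)$ for $T\ge2$.
\end{theorem}

The optimal probe density is Shtarkov's normalized maximum likelihood distribution.

A user may also wish to favor some warps over others. Call a profile $a:W\to(0,\infty)$ \emph{achievable} if there are policies, one for each horizon, such that
\[
\limsup_{T\to\infty}\ \sup_{f\in\cF(w,B)}R_T(f)/\rho_T\le a_w\qquad\text{for every }w\in W.
\]

\begin{theorem}[Kraft inequality for regret]
\label{thm:kraft}
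Let $W$ be any library of smooth warps, and consider the inequality
\begin{equation}
\Kr(a):=\int_X\sup_{w\in W}\frac{J_w(x)}{a_w^{1+D/\nu}}\,dx\ \le\ \inf_{w\in W}a_w .
\label{eq:kraft}
\end{equation}
If $a$ satisfies \eqref{eq:kraft}, then $Ca$ is achievable. If $a$ is achievable, then $Ca$ satisfies \eqref{eq:kraft}.
\end{theorem}

Without smoothness there are no Jacobians, but there is still a covering problem. For a library of charts, define $\cov_W(h)=0$ for $h>1$, and otherwise
\[
\cov_W(h)=\inf\bigl\{|\mu|:\ \mu(w^{-1}Q)\ge1\text{ for all $w\in W$ and all cubes $Q\subseteq\cX$ of side }h\bigr\}.
\]

\begin{theorem}[Finite libraries without smoothness]
\label{thm:finite}
Let $W$ consist of any $N$ charts, and let
$\eps_T=\inf\{\eps>0:\cov_W((\eps/B)^{1/\nu})\le T\eps^2\}$.
For all $T\ge\max\{N,C_B\}$,
\[
c\,T\eps_T\le R_T^\star(\cF(W,B))\le C\,T\eps_T+C_BN^{\kappa'}T^{1-\kappa'}\log^2T .
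\]
In particular, fix $\theta<\gamma/(2\nu+D)$. For $T\ge C_{B,\theta}$, every library of $N\le T^\theta$ charts satisfies $c\,T\eps_T\le R_T^\star(\cF(W,B))\le C\,T\eps_T$.
\end{theorem}

If these charts are smooth, then $\cov_W(h)\le S(W)h^{-D}$ and hence $T\eps_T\le S(W)^\kappa\rho_T$. The upper bound of Theorem~\ref{thm:shtarkov} then holds with a remainder that depends on $N$ but on no derivative of any warp.

\paragraph{Scope of the guarantees.}
The results concern expected regret with known $\nu$. SPS is designed for the analysis and its constants are large. We make no claim that GP-UCB attains these rates. The horizon at which the leading term takes over depends on the library and can be very long. Some such dependence is necessary: Remark~\ref{rem:remainder} shows that the last term of Theorem~\ref{thm:finite} cannot simply be deleted.

\section{Consequences and Discussion}
\label{sec:consequences}

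\subsection{The effective size of common libraries}

\begin{corollary}
\label{cor:examples}
Up to constants depending only on $k_0$ and $D$, the factor $S(W)^\kappa$ equals:
\begin{enumerate}
\item[(a)] $N^\kappa$, for the worst library of $N$ smooth warps into $\cX$;
\item[(b)] $1$, for any library of volume-preserving smooth warps of $X=\cX$;
\item[(c)] $A^{D\kappa/2}$, for all coordinate-wise Beta-CDF warps with shape parameters in $[1,A]$ on $X=[\tau,1-\tau]^D$, where $A\ge4$ and $0<\tau\le1/4$;
\item[(d)] $(\log\log A)^{D\kappa}$, for all coordinate-wise warps $x_j\mapsto\log(1+t_jx_j)/\log(1+t_j)$ with $t_j\in[1,A]$ on $X=\cX$, where $A\ge16$.
\end{enumerate}
\end{corollary}

Since $\kappa<1/2$, part (a) shows that $\sqrt N$ is never the minimax order. By part (c), a grid of Beta parameters can be refined indefinitely at bounded leading-order cost. Part (d) is consistent with the observation of \citet{ketabati2026} that learned warps recover much of the benefit of manual log scaling.

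\subsection{When the raw coordinates were already right}

\begin{corollary}
\label{cor:tradeoff}
Let $X=\cX$, let $W$ be uniformly smooth and contain the identity, and let $1\le a_0\le S(W)^\kappa$. Put $a_1=(S(W)/a_0)^{\nu/(\nu+D)}$. Every achievable profile with $a_{\mathrm{id}}\le a_0$ has $\sup_wa_w\ge c\,a_1$. Some achievable profile has $a_{\mathrm{id}}\le Ca_0$ and $\sup_wa_w\le Ca_1$.
\end{corollary}

So a policy can stay within a constant of the known-geometry regret on unwarped objectives. Doing so raises its worst-case price from $S(W)^{\nu/(2\nu+D)}$ to $S(W)^{\nu/(\nu+D)}$.

\subsection{One kernel cannot replace the library}

One might hope to merge the library into a single kernel, such as the sum of the warped kernels, and apply fixed-kernel theory. RKHS balls are convex, and convexity alone rules this out.

\begin{proposition}
\label{prop:kernel}
Let $D\ge2$. For every $N$ there is a library $W$ of $N$ smooth bijections of $\cX$ such that, for all large $T$,
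\[
R_T^\star(\cF(W,B))\le C\rho_T,
\qquad\text{while}\qquad
R_T^\star(\mathcal G)\ge cN^\kappa\rho_T
\]
for every convex class $\mathcal G\supseteq\cF(W,B)$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

To leading order, the minimax regret of a library of smooth warps depends only on the upper envelope of its Jacobians. The number of warps, their shear and their higher derivatives affect it only through bounded factors and lower-order terms. The same envelope, reweighted, describes every achievable trade-off between warps. Two questions remain: the sharp size of the lower-order term, and whether a practical acquisition rule can attain the leading one.

\appendix

\section{Definitions and Elementary Estimates}

\paragraph{The metric.}
Since $\omega$ is $1$-Lipschitz, the following hold for $0\le t\le1/2$:
\begin{align}
&d(y,y')\ge\log\bigl(1+|y-y'|/\omega(y)\bigr),
\quad\text{so}\quad
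d(y,y')\le t\ \Longrightarrow\ |y-y'|\le2t\,\omega(y);
\label{eq:d1}\\
&|y-y'|\le t\,\omega(y)\ \Longrightarrow\ d(y,y')\le2t\ \text{ and }\ \tfrac12\le\omega(y')/\omega(y)\le2 .
\label{eq:d2}
\end{align}

\paragraph{Concentration.}
A \emph{call} is one run of \textsc{Measure} or \textsc{Probe}. Let $\Sigma_n$ be the sum of the first $n$ noise terms of a call at $x$. Ville's inequality for the supermartingales $\exp(\pm t\Sigma_n-nt^2/2)$ gives, conditionally on the past,
\begin{equation}
\mathbb P\bigl(\exists\,n\ge n_1:\ |\bar y_n-f(x)|\ge t\bigr)\le2e^{-n_1t^2/2}
\qquad(n_1,t>0).
\label{eq:ville}
\end{equation}
A \emph{violation} occurs in a round if, after its observation, the current call has $|\bar y_n-f(x)|>\sqrt{2\Lambda/n}$. There are at most $T^2$ intervals of consecutive rounds, so a violation occurs with probability at most $2T^2e^{-\Lambda}=1/T$. A round $t\le T$ is \emph{clean} if no violation occurred before it.

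\paragraph{Bumps.}
Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^D$ with $0\le\psi\le1=\psi(0)$. Scaling the Fourier transform gives
\begin{equation}
\bigl\|\psi((\cdot-\zeta)/h)\bigr\|_\cH\le C_1h^{-\nu}\qquad(\zeta\in\R^D,\ 0<h\le1).
\label{eq:bump}
\end{equation}

\section{Regret Properties of Shared-Probe Search}

\subsection{Flatness}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $L$ be the smallest power of two with $L\ge h^{1-2\gamma}$, so that $r\le L\le1$. Partition $\cX$ into dyadic cubes $\Omega$ of side $L$. Let $P_\Omega$ be the polynomial from \eqref{eq:BH} and $e_\Omega$ its error. Superadditivity gives $\sum_\Omega e_\Omega^2\le C_0^2L^{2\nu}K^2$. Hence the cubes with $e_\Omega>\eta\eps/8$ have total volume at most $CK^2L^{2\nu+D}/\eps^2$. Discard the boxes in these cubes. Also discard the boxes that touch the boundary of their cube $\Omega$, which have total volume at most $2Dr/L$. Every remaining box has $Q^+\subseteq\Omega$.

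Fix a remaining $\Omega$, and put $P=P_\Omega-\lambda$ and $t=\eta/(32Dr)$. Let $E$ be the set of $z\in\Omega$ such that $|\partial_j\partial^\alpha P(z)|>t|\partial^\alpha P(z)|$ for some coordinate $j$ and some multi-index $\alpha$. A nonzero univariate polynomial $q$ of degree less than $m$ satisfies $q'(x)/q(x)=\sum_i1/(x-x_i)$, summed over its complex roots. So $|q'|>t|q|$ is possible only within distance $m/t$ of a root, on a set of length at most $2m^2/t$. Applying this on coordinate lines gives $|E|\le CL^{D-1}/t\le CrL^{D-1}$.

Suppose that a remaining box $Q\subset\Omega$ contains a point $z\notin E$. By induction, $|\partial^\alpha P(z)|\le t^{|\alpha|}|P(z)|$ for every $\alpha$. Each $z'\in Q^+$ is within distance $2r$ of $z$, so Taylor's formula gives
\[
|P(z')-P(z)|\le(e^{2Drt}-1)|P(z)|\le\tfrac\eta8|P(z)| .
\]
Therefore $|P(z')-P(z_Q)|\le\frac\eta4|P(z)|\le\frac\eta2|P(z_Q)|$, and
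\[
|u(z')-u(z_Q)|\le\tfrac\eta2|u(z_Q)-\lambda|+3e_\Omega\le\tfrac\eta2\,\omega(u(z_Q)).
\]
By \eqref{eq:d2}, $Q$ is flat. So every remaining box that is not flat lies inside $E$. Summing over $\Omega$, the boxes that are not flat have total volume at most
\[
C\bigl(r/L+K^2L^{2\nu+D}h^{-2\nu}\bigr)\le C\bigl(h^\gamma+K^2h^{D-\gamma(4\nu+2D)}\bigr)\le C_2K^2h^\gamma,
\]
because $D-\gamma(4\nu+2D)\ge\gamma$.
\end{proof}

\subsection{Measurement and Local Search}

For the rest of this appendix, fix $f=g\circ w$ as in Theorem~\ref{thm:oracle}. Let $w=\phi\circ v$, where $v$ is the chart in which $(w,B)$ is regular. Put $u=g\circ\phi$, so that $f=u\circ v$, $|f|\le K$ and $\|u\|_{H^s(\cX)}\le K$. Fix a maximizer $z^\star$ of $u$, and let $\Delta(x)=f^\star-f(x)$ denote the gap.

\begin{lemma}[Measurement]
\label{lem:measure}
A call at $x$ uses at most $1+C\Lambda/\omega(f(x))^2$ clean rounds. If it returns $\hat y$ and no violation has occurred, then $d(\hat y,f(x))\le\eta$, and the recorded lower bound lies in $[f(x)-2\eta\,\omega(f(x)),\,f(x)]$.
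\end{lemma}

\begin{proof}
Consider the first $n$ with $\sqrt{2\Lambda/n}\le\eta\,\omega(f(x))/4$. If the call reaches this $n$ and there is no violation at it, then $\omega(\bar y_n)\ge\omega(f(x))/2$ by \eqref{eq:d2}, so the call stops. This proves the first claim. When a value is returned, $|\hat y-f(x)|\le\sqrt{2\Lambda/n}\le\eta\,\omega(\hat y)/2$. By \eqref{eq:d2}, $d(\hat y,f(x))\le\eta$ and $2\sqrt{2\Lambda/n}\le2\eta\,\omega(f(x))$.
\end{proof}

In particular, $\lambda\le f(\hat x)\le f^\star$ until the first violation. Call a level \emph{sound} if $0\le f^\star-\lambda\le\eps$ when it starts. The first level is sound.

\begin{lemma}[Local search]
\label{lem:search}
Suppose that a sound level completes \textsc{Search}$(Z)$ without violation, where $Z$ is a cell of the chart $v$ containing $z^\star$. Then the last point measured by this search has gap at most $\eps/4$.
\end{lemma}

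\begin{proof}
We show by induction that $z^\star\in A$ and $u\ge f^\star-\delta$ on $A$. This holds initially, with $\delta=2K$. Suppose it holds with $\delta>\eps/4$. Then $\omega(u(z))\le\eps+\max\{\eps,\delta\}\le8\delta$ on $A$. By Lemma~\ref{lem:measure} and \eqref{eq:d1}, each node is measured with error at most $16\eta\delta$. By \eqref{eq:BH}, $u$ is within $\eta\eps\le4\eta\delta$ of a polynomial on $Z$. The Lagrange functions are bounded by $1$, so on $A$
\[
|\hat P-u|\le20p\eta\delta+4\eta\delta\le\delta/8 .
\]
Thus $\hat P(z^\star)\ge f^\star-\delta/8\ge\max_A\hat P-\delta/4$, and $z^\star$ is retained. Every retained $z$ has $u(z)\ge\hat P(z^\star)-\delta/4-\delta/8\ge f^\star-\delta/2$. This completes the induction, and the loop ends with $\delta\le\eps/4$.
\end{proof}

\subsection{Detection}

A level \emph{fails} if it is sound, it is completed within the horizon with no violation so far, and the updated threshold satisfies $f^\star-\lambda>\eps/2$.

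\begin{lemma}[Failure probability]
\label{lem:fail}
If $\eps\ge C_3\eps_*$, the level with accuracy $\eps$ fails with probability at most $\exp(-\eps/(2\eps_*))$.
\end{lemma}

\begin{proof}
\emph{Step 1: what failure requires.}
In a sound level, a point with gap at most $\eps/4$ has $\omega(f(x))\le2\eps$. Measuring it without violation records a lower bound of at least $f^\star-\eps/4-4\eta\eps\ge f^\star-\eps/2$. So a failing level measures no such point. Fix a cell of the chart $v$ that contains $z^\star$. By Lemma~\ref{lem:search}, a failing level does not search this cell.

We may therefore assume that the level is fine, that this cell lies in a box $b$ with cube $Q$, and that $y_0=u(z_Q)$ has gap $G=f^\star-y_0>\eps/4$. In a sound level,
\begin{equation}
\omega(y_0)\le\eps+\max\{\eps,G\}\le8G .
\label{eq:omegaG}
\end{equation}
Without a violation, a flat box of the chart $v$ is never flagged. Indeed, a value returned at a point that it watches is within distance $3\eta$ of its reference, by the triangle inequality. By Lemma~\ref{lem:flat}, the chart $v$ then never has more than $M$ flags, so its flagged boxes are searched. Hence $b$ stays open throughout a failing level.

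\emph{Step 2: a set on which $f$ departs from $y_0$.}
Let $V$ be the cube with center $\phi(z^\star)$ and side $\ell=c_1(\eps/B)^{1/\nu}$. Using \eqref{eq:BH}, choose $c_1\le1$ so that $g$ is within $e=\eps/24\le G/6$ of a polynomial $P$ of degree less than $m$ on $V$.

Let $O=\{z:\|z-z^\star\|<r\}\subseteq Q^+$. In a fine level, $r\ge h^{1-\gamma}\ge Kh$. So Definition~\ref{def:regular}(i) gives $\|\phi(z)-\phi(z^\star)\|\ge\ell$ for $z\in\cX\setminus O$, and thus $\phi^{-1}(V)\subseteq O$. The set $V\cap\phi(\cX)=V\cap\phi(O)$ is nonempty and closed. It is relatively open in $V$ by invariance of domain, since $\phi$ is continuous and injective. Hence $V\subseteq\phi(\cX)=w(X)$, and $b$ watches every point of $w^{-1}V$.

At the center of $V$ we have $g=f^\star$, so $\sup_V|P-y_0|\ge G-e$. By Markov's inequality for polynomials, each partial derivative of $P$ is bounded on $V$ by $2m^2\ell^{-1}\sup_V|P-y_0|$. So there is a cube $V'\subseteq V$ of side $\ell/(4Dm^2)$ on which $|P-y_0|\ge(G-e)/2$. Let $U=w^{-1}V'$, which is a deterministic set. By \eqref{eq:omegaG},
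\begin{equation}
|f(x)-y_0|\ge G/2-3e/2\ge G/4\ge\omega(y_0)/32\qquad(x\in U).
\label{eq:depart}
\end{equation}
If $C_3$ is large enough, $V'$ contains a cube of side $(\eps_*/B)^{1/\nu}$. Hence $\mu(U)\ge1/\eps_*$.

\emph{Step 3: probes in $U$.}
Consider a probe at $x\in U$ that starts in a sound level, with $b$ open and no earlier violation. If it returns $\hat y$ without violation, then \eqref{eq:d1} and \eqref{eq:depart} give
\[
d(\hat y,\hat y_b)\ge\log(33/32)-2\eta>3\eta,
\]
and $b$ is flagged.

Suppose instead that it is abandoned at time $n$. Then $d(\bar y_n,y_0)\le6\eta$, so $|\bar y_n-y_0|\le12\eta\,\omega(y_0)\le\omega(y_0)/64$. By \eqref{eq:depart}, \eqref{eq:d2} and \eqref{eq:abandon},
\[
|\bar y_n-f(x)|\ge\omega(y_0)/64
\qquad\text{and}\qquad
n\ge(2\eta\,\omega(y_0))^{-2}.
\]
By \eqref{eq:ville}, this has conditional probability at most $2\exp(-1/(8\cdot64^2\eta^2))\le1/2$.

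In a failing level, each of the $\lceil\eps|\mu|\rceil$ probes starts under the conditions above, and each either lands outside $U$ or is abandoned. Given the past, this has probability at most $1-\mu(U)/(2|\mu|)$ for each probe. So the level fails with probability at most $\exp(-\eps\mu(U)/2)$.
\end{proof}

Let $\eps_{\mathrm f}$ be the accuracy of the first failing level, or $0$ if none fails. The accuracies form a geometric sequence, so
\begin{equation}
\E\,\eps_{\mathrm f}\le\sum_{\eps<C_3\eps_*}\eps+\sum_{\eps\ge C_3\eps_*}\eps\,e^{-\eps/(2\eps_*)}\le C\eps_* .
\label{eq:epsfail}
\end{equation}

\subsection{Regret Accounting}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Rounds that are not clean contribute at most $2KT\cdot T^{-1}=2K$ to the expected regret. From now on we count only clean rounds.

\emph{Step 1: reduction to charged calls.}
All levels up to the first failing one are sound, and $\lambda$ never decreases. So $f^\star-\lambda\le\max\{\eps,\eps_{\mathrm f}\}$ during the level with accuracy $\eps$. Likewise $\Delta(\hat x)\le\max\{\eps_{\min},\eps_{\mathrm f}\}$ in the final phase.

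Say that a call at $x$ is \emph{charged} if $\Delta(x)\le2\omega(f(x))$. This is determined when the call starts. Since
\[
\omega(f(x))\ge\eps+\Delta(x)-(f^\star-\lambda)\ge\Delta(x)-\eps_{\mathrm f},
\]
an uncharged call has $\Delta(x)\le2\eps_{\mathrm f}$. By \eqref{eq:epsfail}, the uncharged calls and the final phase together contribute at most $CT\eps_*+T\eps_{\min}$.

A charged call has $\omega(f(x))\ge\max\{\eps,\Delta(x)/2\}$. By Lemma~\ref{lem:measure} and $\eps\le2K$, its regret is at most
\begin{equation}
2K+C\Lambda/\eps\le CK^2\Lambda/\eps .
\label{eq:onecall}
\end{equation}

\emph{Step 2: calls other than probes.}
Put $H_\eps=NK^{2+D/\nu}h^{\gamma-D}$. Each chart has $\ell_0^{-D}\le CK^{D/\nu}h^{-D}$ cells. A coarse level has $Kh^\gamma>1$, so it searches at most $CH_\eps$ cells.

A fine level measures at most $Nr^{-D}\le H_\eps$ centers. In each chart it searches a volume of at most $2Dr+Mr^D\le CK^2h^\gamma$, so it also searches at most $CH_\eps$ cells. Each search makes at most $C\Lambda$ calls, because $K\le T$ and $\eps\ge1/T$. Thus every level makes at most $C\Lambda H_\eps$ calls other than probes.

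\emph{Step 3: discordant probes.}
A probe at $x$ is \emph{discordant} if some open box $b$ that watches $x$ has $d(f(x),\hat y_b)>4\eta$. Otherwise it is \emph{concordant}. This is determined before the audit coin is tossed.

By Lemma~\ref{lem:measure}, an audited discordant probe that finishes without violation flags a new box. A point is watched by at most $4^D$ boxes of each chart, so a level raises at most $N(M+4^D)\le CH_\eps$ flags. Hence, among the discordant probes of a level that start in a clean round, at most $CH_\eps+1$ are audited. Each is audited with conditional probability $1/\Lambda$, so their expected number is at most $C\Lambda H_\eps$.

By \eqref{eq:onecall}, the charged calls counted in Steps 2 and 3 contribute at most
\[
\sum_\eps CK^2\Lambda^2H_\eps/\eps
\le CK^{4+D/\nu}\Lambda^2N\eps_{\min}^{-1-(D-\gamma)/\nu}
=CK^{4+D/\nu}\Lambda^2\,T\eps_{\min}.
\]
The same bound absorbs the last probe of every fine level, which leaves at most $\eps|\mu|$ probes in that level.

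\emph{Step 4: concordant probes.}
Consider a concordant probe at $x$ and write $\omega=\omega(f(x))$. If $n\ge4/(\eta\omega)^2$ and $|\bar y_n-f(x)|\le\eta\omega/2$, then \eqref{eq:d2} shows that \eqref{eq:abandon} holds. For such $n$, an unaudited probe therefore lasts more than $n$ rounds with probability at most $2e^{-n\eta^2\omega^2/8}$. Its expected length is at most $1+C/\omega^2$. Audits add at most $\Lambda^{-1}(1+C\Lambda/\omega^2)$ clean rounds in expectation.

So a charged concordant probe at $x$ has conditional expected regret at most
\[
C\Bigl(\Delta(x)+\frac{\Delta(x)}{\max\{\eps,\Delta(x)\}^2}\Bigr).
\]
This is a deterministic function of $x$, and $x\sim\mu/|\mu|$. Summing over probes and levels gives at most
\[
C\int_{\{\Delta>0\}}\ \sum_{\eps\text{ fine}}\Bigl(2K\eps+\min\Bigl\{\frac{\Delta(x)}\eps,\frac\eps{\Delta(x)}\Bigr\}\Bigr)\,\mu(dx)\le C|\mu| .
\]
Here we used that the accuracies are geometric, and that $\eps=h^\nu\le h^\gamma\le1/K$ in fine levels.

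Adding all contributions, with $T\eps_{\min}=N^{\kappa'}T^{1-\kappa'}$, proves \eqref{eq:oracle}.
\end{proof}

\section{Minimax Characterizations}

\subsection{Change of Measure}

The following is the standard two-point argument.

\begin{lemma}
\label{lem:needle}
Fix a policy, and let $\pi(\cdot)$ be the expected number of its queries in a set when the objective is $f_0$. Suppose that $f_1\le f_1^\star-\delta$ outside a set $U$, that $\pi(U)\le T/2$, and that $\int(f_1-f_0)^2\,d\pi\le1/4$. Then $R_T(f_1)\ge\delta T/4$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence from the law of the history under $f_0$ to its law under $f_1$ is $\frac12\int(f_1-f_0)^2\,d\pi\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So under $f_1$ at most $T/2+T/4$ queries fall in $U$ in expectation.
\end{proof}

Below we write $\bar\eps=\rho_T/T$. It satisfies
\begin{equation}
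\rho_T\,\bar\eps^{\,1+D/\nu}=B^{D/\nu}.
\label{eq:scale}
\end{equation}

\subsection{The Kraft Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:kraft}]
Let $\Phi_w=J_w\,a_w^{-1-D/\nu}$ and $\Phi=\sup_w\Phi_w$. Each $\Phi_w$ is continuous. By the Lindel\"of property, $\Phi$ is the supremum of a countable subfamily, and in particular it is measurable.

\emph{Sufficiency.}
Let $\mu(dx)=\rho_T\Phi(x)\,dx$. By \eqref{eq:kraft}, $|\mu|\le a_w\rho_T$ for every $w$. Let $Q\subseteq w(X)$ be a cube of side $(a_w\bar\eps/B)^{1/\nu}$. A change of variables and \eqref{eq:scale} give
\[
\mu(w^{-1}Q)\ge\rho_T\,a_w^{-1-D/\nu}\,|Q|=\frac1{a_w\bar\eps}.
\]
So $\mu$ resolves $(w,B)$ to accuracy $a_w\bar\eps$. Run SPS with the affine chart and $K=\log T$. Each fixed $(w,B)$ is $K$-regular for large $T$. Theorem~\ref{thm:oracle} then bounds the regret on $\cF(w,B)$ by $Ca_w\rho_T+o(\rho_T)$.

\emph{Necessity.}
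Suppose that $a$ is achievable, and fix $0<I<\Kr(a)$. By monotone convergence, the maximum of finitely many $\Phi_w$ has integral greater than $I$. Take a fine grid on $X$, choose a maximizing warp at the center of each grid cube, and shrink the cubes slightly. By uniform continuity, this gives disjoint cubes $Q_1,\dots,Q_n$ in the interior of $X$ and warps $w_1,\dots,w_n$ with
\[
\sum_j\int_{Q_j}\Phi_{w_j}>I .
\]
Choose a smooth $\Gamma\ge0$, compactly supported in the interior of $X$, with $\Gamma=8a_{w_j}$ on $Q_j$. None of these objects depends on $T$.

Let $f_0=-\bar\eps\,\Gamma$. Its maximum is $0$, and its gap on $Q_j$ is $\delta_j=8a_{w_j}\bar\eps$. For each $w\in W$, the function $\Gamma\circ w^{-1}$, extended by zero, is $C^m$ with compact support and so belongs to $\cH$. Since $\bar\eps\to0$, we have $f_0\in\cF(w,B/2)$ for each fixed $w$ and all large $T$. Let $\pi$ be as in Lemma~\ref{lem:needle}.

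Fix $j$ and put $h_j=(4C_1\delta_j/B)^{1/\nu}$, which tends to $0$. For large $T$, the image under $w_j$ of the interior of $Q_j$ contains
\[
n_j\ge\tfrac12h_j^{-D}\int_{Q_j}J_{w_j}\ge2
\]
disjoint open cubes of side $h_j$. One of them, with center $\zeta$, has a preimage $U$ with $\pi(U)\le\pi(Q_j)/n_j\le T/2$. By \eqref{eq:bump},
\[
f_1=f_0+2\delta_j\,\psi\bigl((w_j(\cdot)-\zeta)/h_j\bigr)\in\cF(w_j,B).
\]
This function has maximum $\delta_j$ and is nonpositive outside $U$. If $\pi(U)\le1/(16\delta_j^2)$, Lemma~\ref{lem:needle} gives $R_T(f_1)\ge\delta_jT/4=2a_{w_j}\rho_T$. For large $T$ this contradicts achievability. Hence $\pi(Q_j)\ge n_j/(16\delta_j^2)$ for every $j$, and by \eqref{eq:scale},
\[
R_T(f_0)\ge\sum_j\delta_j\pi(Q_j)
\ge c\sum_jB^{D/\nu}\delta_j^{-1-D/\nu}\int_{Q_j}J_{w_j}
\ge c\,\rho_T\,I .
\]
On the other hand, $R_T(f_0)\le2a_w\rho_T$ for each fixed $w$ and all large $T$. So $I\le C\inf_wa_w$, and therefore $\Kr(a)\le C\inf_wa_w$. Taking $C\ge1$, we conclude that $\Kr(Ca)\le\Kr(a)\le\inf_wCa_w$.
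\end{proof}

\subsection{The Shtarkov Law}

\begin{proof}[Proof of Theorem~\ref{thm:shtarkov}]
The constant profile $a=S(W)^\kappa$ satisfies \eqref{eq:kraft} with equality. Use the measure from the sufficiency proof, with a fixed $K\ge2$ for which the whole library is regular in the affine chart. For $T\ge K$, Theorem~\ref{thm:oracle} with $N=1$ gives the stated upper bound uniformly over $\cF(W,B)$. Smaller horizons are absorbed into $C_{W,B}$.

Conversely, let the constant $a$ exceed $\liminf_TR_T^\star(\cF(W,B))/\rho_T$. Then the constant profile $a$ is achieved along a subsequence of horizons. The necessity proof uses only one sufficiently large horizon, so it applies along this subsequence. It gives $S(W)\,a^{-1-D/\nu}\le Ca$, that is, $a\ge cS(W)^\kappa$.
\end{proof}

\subsection{Finite Libraries}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The function $\cov_W$ is nonincreasing. For $h\le1$ we have $\cov_W(h)\ge(2h)^{-D}$, because $\cX$ contains at least that many disjoint cubes of side $h$. Hence $\min\{B,c\bar\eps\}\le\eps_T\le B$.

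\emph{Upper bound.}
Let $\eps=2\eps_T$. There is a nonzero measure $\mu_0$ of mass at most $2T\eps^2$ that gives mass at least $1$ to $w^{-1}Q$ for all $w\in W$ and all cubes $Q\subseteq\cX$ of side $(\eps/B)^{1/\nu}$. Then $\mu=\mu_0/\eps$ has mass at most $2T\eps$ and resolves every $(w,B)$ to accuracy $\eps$. Apply Theorem~\ref{thm:oracle} with the members of $W$ as charts and $K=C\max\{B,B^{-1/\nu}\}$.

\emph{Lower bound.}
Let $\eps=\eps_T/2$ and $h=(\eps/B)^{1/\nu}\le1$, so that $\cov_W(h)>T\eps^2$. Fix a policy and take $f_0=0$ in Lemma~\ref{lem:needle}. The measure $\eps^2\pi$ has mass $T\eps^2$, so it is not feasible for $\cov_W(h)$. Thus $\pi(w^{-1}Q)<\eps^{-2}$ for some $w\in W$ and some cube $Q\subseteq\cX$ of side $h$.

One of the $2^D$ disjoint open subcubes of $Q$ of side $h/2$ has a preimage $U$ with $\pi(U)\le T/2$. Let $\zeta$ be its center, and put $f_1=c\,\eps\,\psi(2(w(\cdot)-\zeta)/h)$. For small $c$, \eqref{eq:bump} gives $f_1\in\cF(w,B)$, and $\int f_1^2\,d\pi\le1/4$. Since $w$ is onto $\cX$, we have $f_1^\star=c\,\eps$. Lemma~\ref{lem:needle} gives $R_T(f_1)\ge c\,\eps T/4$.

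Finally, $\theta<\gamma/(2\nu+D)$ means $(1-\theta)\kappa'>\kappa$. For $N\le T^\theta$ the remainder is then $o(\rho_T)$, while $T\eps_T\ge c\rho_T$ for large $T$.
\end{proof}

\begin{remark}[A remainder is necessary]
\label{rem:remainder}
Let $D=1$, $X=[0,1]$ and $\nu>1$. Fix a smooth $g_0$ with $\|g_0\|_\cH\le B$ that vanishes on $[0,2/3]$, is nonpositive on $[0,1]$, and equals $c_B(z-1)$ near $z=1$, where $c_B>0$. For small $\delta$ put $g=g_0(\cdot+\delta)$. For $j\le N=\lfloor1/(2\delta)\rfloor$, let $w_j$ exchange the intervals $((j-1)\delta,j\delta]$ and $(1-\delta,1]$ by translation.

These maps preserve length, so $T\eps_T\le\rho_T$. The function $g\circ w_j$ equals $f_0=\min\{g,0\}$, except for a ramp of height $c_B\delta$ on the $j$th interval. Take $\delta$ to be a small multiple of $T^{-1/3}$, and apply Lemma~\ref{lem:needle} to the least visited interval. The minimax regret is then at least of order $T^{2/3}$, which is much larger than $\rho_T$.
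\end{remark}

\section{Calculations for Specific Libraries}

\subsection{Shtarkov Integrals}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(a) We have $S(W)\le\sum_w|w(X)|\le N$. Conversely, let $X=\cX$ and let $w_i$ transform only the first coordinate, by the CDF of a smooth positive density with mass at least $1/2$ on $[(i-1)/N,i/N]$. Then $S(W)\ge N/2$.

(b) Here $J_w\equiv1$.

In (c) and (d) the integral factors over coordinates, so it suffices to treat $D=1$.

(c) Let $q$ be the $\mathrm{Beta}(\alpha,\beta)$ density, with mean $\bar x$ and variance $\sigma^2=\bar x(1-\bar x)/(\alpha+\beta+1)$. It is log-concave, so $q\le1/\sigma$ and $q(\bar x)\ge1/(8\sigma)$ \citep[Lemma~5.5]{lovasz2007}. Since $q$ integrates to one, it falls below $q(\bar x)/2$ within distance $17\sigma$ on each side of $\bar x$. Log-concavity then gives $q(x)\le C\sigma^{-1}e^{-ct}$, where $t=|x-\bar x|/\sigma$.

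We also have $1/(4A)\le\bar x(1-\bar x)\le3A\sigma^2$, and therefore $\sigma\le4A\sigma^2$. Thus
\[
x(1-x)\le\bar x(1-\bar x)+t\sigma\le4A\sigma^2(1+t).
\]
It follows that $q(x)\le C\sqrt{A/(x(1-x))}$, and integration gives $S(W)\le C\sqrt A$. For the lower bound, given $x\in[1/4,3/4]$ take $(\alpha,\beta)=(Ax,A(1-x))$. Then $\bar x=x$ and $\sigma\le1/(2\sqrt A)$, so $q(x)\ge\sqrt A/4$. Hence $S(W)\ge\sqrt A/8$.

(d) The Jacobian is $F(t)/(1+tx)$, where $F(t)=t/\log(1+t)$ is increasing. It is at most $F(t)$, and for $t\ge1/x$ it is at most $1/(x\log(1+t))\le F(1/x)$. So the envelope is at most $F(\min\{A,1/x\})$. The choice $t=\min\{A,1/x\}$ attains at least half of this value. Therefore $S(W)$ is within a factor $2$ of
\[
\frac1{\log(1+A)}+\int_1^A\frac{dt}{t\log(1+t)},
\]
which is of order $\log\log A$.
\end{proof}

\subsection{The Stationary Trade-off}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
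By Theorem~\ref{thm:kraft}, an achievable profile with $a_{\mathrm{id}}\le a_0$ satisfies $S(W)(\sup_wa_w)^{-1-D/\nu}\le\Kr(a)\le Ca_0$. This is the lower bound.

For the converse, $a_0\le S(W)^\kappa$ implies $a_1\ge a_0$. Give the identity the value $2a_0$ and every other warp the value $2a_1$. Then $\Kr(a)\le1+S(W)a_1^{-1-D/\nu}=1+a_0\le2a_0=\inf_wa_w$, and Theorem~\ref{thm:kraft} applies.
\end{proof}

\subsection{Separation from Convex Classes}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $o$ be the center of $\cX$, and let $\varrho(x)$ be the Euclidean distance from $x$ to $o$. Fix a smooth $\chi$, compactly supported in $(0,1/2)$, with $\chi(t)=t$ on $[0.1,0.4]$. For $i=1,\dots,N$, let $w_i$ rotate the first two coordinates of $x-o$ through the angle $iN\chi(\varrho(x))$. Each $w_i$ is a smooth bijection of $\cX$ that preserves $\varrho$ and volume. Hence $S(W)=1$, and Theorem~\ref{thm:shtarkov} gives the first claim.

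Let $\Omega$ be the set of points $z$ with $0.2\le\varrho(z)\le0.3$ for which the first two coordinates of $z-o$ have Euclidean length at least $0.1$. For small $h$, put $\delta=Bh^\nu/C_1$ and
\[
f_z(x)=\frac\delta N\sum_{i=1}^N\psi\Bigl(\frac{w_i(x)-w_i(z)}h\Bigr)\qquad(z\in\Omega).
\]
By \eqref{eq:bump} and convexity, $f_z\in\mathcal G$. Its maximum is $f_z(z)=\delta$.

Fix $x$ and let $E_i=\{z\in\Omega:\|w_i(z)-w_i(x)\|\le h\}$, so that $|E_i|\le(2h)^D$. Let $z\in E_i\cap E_j$ with $i\ne j$. Then $|\varrho(z)-\varrho(x)|\le Ch$. The polar angles of $w_i(z)$ and $w_i(x)$ differ by at most $Ch$ modulo $2\pi$, and likewise for $w_j$. Subtracting, we find that $(i-j)N(\varrho(z)-\varrho(x))$ is within $Ch$ of a multiple of $2\pi$. When $h\le c/N^2$, that multiple is zero, so $|\varrho(z)-\varrho(x)|\le Ch/N$.

Thus $w_i(E_i\cap E_j)$ lies in the intersection of a cube of side $2h$ with a spherical shell of thickness $Ch/N$. Since $w_i$ preserves volume, $|E_i\cap E_j|\le Ch^D/N$. Therefore
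\[
\int_\Omega f_z(x)^2\,dz\le\frac{\delta^2}{N^2}\sum_{i,j}|E_i\cap E_j|\le\frac{C\delta^2h^D}N .
\]

Fix a policy and take $f_0=0$ in Lemma~\ref{lem:needle}. Integrating the last display against $\pi$ shows that some $z\in\Omega$ has $\int f_z^2\,d\pi\le C_4T\delta^2h^D/N$. Choose $h$ to make this bound equal to $1/4$. Then $h\to0$ as $T\to\infty$, and $\delta=cN^\kappa\bar\eps$ by \eqref{eq:scale}. The set $U=\{f_z>\delta/2\}$ has $\pi(U)\le\delta^{-2}$, which is at most $T/2$ for large $T$ because $\kappa<1/2$. Lemma~\ref{lem:needle} gives $R_T(f_z)\ge\delta T/8\ge cN^\kappa\rho_T$.
\end{proof}

\end{document}
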